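# Learning Regular Omega Languages with a Single Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Angluin and Fisman's theorem that regular ω-languages can be learned as families of DFAs (FDFAs) from membership and equivalence queries. As in their work, the teacher returns a pair of words misclassified under normalized acceptance. Time is measured against the size of the periodic FDFA, the alphabet and the longest counterexample. One observation table yields an FDFA for the target in polynomial time, and products and minimization turn it into the syntactic and recurrent FDFAs. The periodic FDFA is also obtained with no further queries. This takes exponential time in general, and polynomial time if the teacher checks exact acceptance instead. With the normalized teacher, no learner with polynomial-size hypotheses can always return the periodic FDFA in polynomial time unless P = PSPACE.

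## 1 Introduction

Angluin's algorithm $L^*$ [1] identifies a regular language from membership and equivalence queries, and it has a very short correctness proof. Reactive systems are specified by languages of infinite words, so one would like an equally short argument for these. The obstacle is that the right congruence of a regular ω-language need not carry an acceptor for it.

Maler and Pnueli [10] extended $L^*$ to a subclass in which this obstacle does not arise. Calbrix, Nivat and Podelski [6] encoded an arbitrary regular ω-language $L$ by a regular language $L_\$$ of finite words, and Farzan et al. [7] learned $L$ by running $L^*$ on $L_\$$. Urbat and Schröder [13] generalized this reduction to an algebraic setting.

Angluin and Fisman [3], building on Maler and Staiger [11], considered three canonical families of DFAs: the periodic, the syntactic and the recurrent. The last two can be exponentially smaller than the first. Their main result [3, Theorems 3–5 and the subsequent time analysis] states that each family can be learned in time polynomial in the size of the periodic one.

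Their algorithm $L^\omega$ keeps a leading table and one progress table for each leading state. Each family has its own table rules and its own counterexample analysis. For the syntactic and recurrent families, the progress entries depend on the leading automaton while it is still changing. Li, Chen, Zhang and Liu [8] replace the tables by classification trees and keep this design. Li, Schewe and Tang [9] fit a fourth family into it.

We show that the three learners can be replaced by one. We fill a single table for $L_\$$ and stop when the teacher accepts a hypothesis. That hypothesis need not describe $L_\$$. However, its leading automaton must be the canonical one, and its progress DFAs must be correct on all loops of that automaton. This is enough to read off the syntactic and recurrent families in polynomial time (Theorem 2). No table entry ever changes, and there is only one kind of counterexample.

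One claim of [3] needs a correction. Their teacher never inspects a progress DFA outside the loops of the leading automaton, and $L^\omega$ can halt with a correct FDFA that is not the periodic one. In polynomial time we obtain a correct FDFA that is no larger than the periodic one and agrees with it on all loops. Computing the periodic FDFA itself takes us no more queries, but exponential time (Theorem 3). Using results of Bohn, Li, Löding and Schewe [4], we show that polynomial time is impossible here for learners with polynomial-size hypotheses, unless P = PSPACE. Theorems 1–3 do not depend on [4].

The closest earlier work is [7] and the periodic variant of $L^\omega$, and our query loop combines the two. Adding all suffixes of a counterexample is an idea from [10], and the proof of Lemma 2 is the argument of Rivest and Schapire [12]. Proposition 1 is implicit in [3] and has an analogue in [9, Lemma 1]. What we add is the observation that this one loop already does all the learning for the three families.

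## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. Automata on finite words are deterministic and complete, and $M(u)$ is the state that $M$ reaches on $u$. The product $A\times B$ of two DFAs is restricted to its reachable states and accepts when both components do. The minimal DFA of a language $K\subseteq\Sigma^*$ has as states the classes of the *Nerode congruence*, which relates $x$ and $y$ if $xv\in K\iff yv\in K$ for all $v$. Products and minimal DFAs are computable in polynomial time.

Throughout, $L\subseteq\Sigma^\omega$ is a regular ω-language. We write $u\sim_L u'$ if $uw\in L\iff u'w\in L$ for all $w\in\Sigma^\omega$. This right congruence has finite index, and each residual $\{w\mid uw\in L\}$ is regular.

A *pair* is an element $(u,v)$ of $\Sigma^*\times\Sigma^+$. It represents the *ultimately periodic* word $uv^\omega$. By convention, $u\lambda^\omega\notin L$. For a new letter $\$$, let
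$$L_\$=\{u\$v\mid u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\}.$$

We use two classical facts. Regular ω-languages with the same ultimately periodic words are equal [5, 6]. The language $L_\$$ is regular [6], which is needed only to know that the number $N$ below is finite.

## 3 Canonical Families of DFAs

**Families as Acceptors.** An FDFA $\mathcal F=(M,\{A_q\})$ consists of a *leading automaton* $M$, which has no accepting states, and a *progress DFA* $A_q$ for each state $q$ of $M$. Its size $|\mathcal F|$ is the total number of states.

The *normalized factorization* of a pair $(u,v)$ is $(uv^i,v^j)$, where $i\ge0$ and then $j\ge1$ are least such that $M(uv^i)=M(uv^{i+j})$ [2, 3]. Thus $i+j\le|M|$, and if $M(uv)=M(u)$ then $(u,v)$ is its own normalized factorization.

**Definition 1 (Acceptance).** The *exact verdict* of $\mathcal F$ on $(u,v)$ is true if $A_{M(u)}$ accepts $v$. Its *normalized verdict* on $(u,v)$ is its exact verdict on the normalized factorization. A verdict is *correct* if it is true precisely when $uv^\omega\in L$. We say that $\mathcal F$ *recognizes* $L$ if all its normalized verdicts are correct.

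**The Three Families.** For $u\in\Sigma^*$ let
$$P_u=\{v\mid uv^\omega\in L\},\qquad R_u=\{v\in P_u\mid uv\sim_L u\}.$$
Both sets depend only on the $\sim_L$-class of $u$. Let $\approx^u_P$ and $\approx^u_R$ be their Nerode congruences. Let $x\approx^u_S y$ hold if $ux\sim_L uy$ and, for every $v$ with $uxv\sim_L u$, we have $xv\in P_u\iff yv\in P_u$.

**Definition 2 (Canonical FDFAs [3]; see also [8]).** The *periodic*, *recurrent* and *syntactic* FDFAs of $L$ all have the automaton of $\sim_L$ as leading automaton. Their progress DFAs at the class of $u$ are:

- periodic: the minimal DFA for $P_u$;
- recurrent: the minimal DFA for $R_u$;
- syntactic: the automaton of $\approx^u_S$, accepting $R_u$.

We write $N$ for the size of the periodic FDFA.

**Proposition 1.** *We have $x\approx^u_S y$ iff $ux\sim_L uy$ and $x\approx^u_R y$.*

*Proof.* Both sides require $ux\sim_L uy$, so assume it and fix $v$. If $uxv\not\sim_L u$, then neither $xv$ nor $yv$ is in $R_u$, and neither side imposes a condition. Otherwise $uxv\sim_L uyv\sim_L u$. Then $R_u$ and $P_u$ agree on $xv$ and on $yv$, so both sides impose the same condition. ∎

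**Proposition 2.** *Suppose that all normalized verdicts of $(M,\{A_q\})$ are correct, or that all its exact verdicts are. Then $M(u)=M(u')$ implies $u\sim_L u'$.*

*Proof.* Either verdict depends on the first word of a pair only through the state it reaches in $M$. So $(uz,v)$ and $(u'z,v)$ get the same verdict for every pair $(z,v)$. The residuals of $L$ by $u$ and by $u'$ therefore have the same ultimately periodic words. Being regular, they are equal. ∎

## 4 Learning the Three Families from One Table

We use the teacher of [3]. A *membership query* asks whether $uv^\omega\in L$. An *equivalence query* presents an arbitrary FDFA. The teacher says "yes" if it recognizes $L$, and otherwise returns a pair $(u,v)$ on which its normalized verdict is wrong. Let $m\ge1$ bound $|u|+|v|$ over these counterexamples. *Polynomial time* means time polynomial in $N$, $|\Sigma|$ and $m$.

**The Table.** For a string $z$ over $\Sigma\cup\{\$\}$, let $T(z)$ be the truth value of $z\in L_\$$. It costs at most one membership query.

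A *row* is a string with at most one $\$$. The *head* of a row $u\$v$ is $u\$$, and the head of a row in $\Sigma^*$ is $\lambda$. Given a set $E$ of strings, we write $s\equiv_E t$ if the rows $s$ and $t$ have the same head and $T(se)=T(te)$ for all $e\in E$.

The learner keeps $E$ and a prefix-closed set $S$ of pairwise $\equiv_E$-inequivalent rows. The table is *closed* if every row $sa$, with $s\in S$ and $a\in\Sigma\cup\{\$\}$, is equivalent to a member of $S$. That member is unique, and we call it $\delta(s,a)$.

A closed table defines an FDFA $\mathcal H=(M,\{A_q\})$ with transition function $\delta$:

- $M$ has the states $Q=S\cap\Sigma^*$ and the initial state $\lambda$.
- $A_q$ has as states the members of $S$ with head $q\$$. Its initial state is $q\$$, and $s$ is accepting if $T(s)$ is true.

This is well defined. Letters of $\Sigma$ preserve heads, and $q\$$ is in $S$ because it is a prefix of $\delta(q,\$)$. Since $\delta(s,a)=sa$ whenever $sa\in S$, we have $M(q)=q$ for $q\in Q$. Also, $\delta$ leads from $\lambda$ on $x\$y$ to the state $A_{M(x)}(y)$.

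**The Main Loop.** The learner is Algorithm 1. Both invariants on $S$ are preserved, since enlarging $E$ can only refine $\equiv_E$.

> **Algorithm 1.**
> 1. Set $S=E=\{\lambda\}$.
> 2. While some row $sa$, with $s\in S$ and $a\in\Sigma\cup\{\$\}$, is equivalent to no member of $S$, add it to $S$.
> 3. Ask an equivalence query on $\mathcal H$. If the answer is "yes", return $\mathcal H$.
> 4. Let $(x,y)$ be the normalized factorization of the counterexample with respect to $M$. Add all suffixes of $x\$y$ to $E$, and go to step 2.

**Lemma 1.** *At all times the members of $Q$ lie in distinct classes of $\sim_L$, and for each $q\in Q$ at most $|{\approx^q_P}|$ members of $S$ have head $q\$$. Hence $|S|\le N$.*

*Proof.* By the definitions, $q\sim_L q'$ implies $q\equiv_E q'$, and $x\approx^q_P y$ implies $q\$x\equiv_E q\$y$. The members of $S$ are pairwise inequivalent. ∎

**Lemma 2.** *After each counterexample, step 2 adds a row to $S$.*

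*Proof.* Write $x\$y=a_1\cdots a_k$. Let $s_0=\lambda$ and $s_i=\delta(s_{i-1},a_i)$, and consider the values
$$T(s_i\,a_{i+1}\cdots a_k),\qquad i=0,\dots,k.$$
The first says whether $xy^\omega\in L$. The last is the verdict of $\mathcal H$, so the two differ. Hence for some $i\ge1$ the suffix $e=a_{i+1}\cdots a_k$ satisfies
$$T(s_{i-1}a_i\,e)\ne T(s_i\,e).$$
Before step 4, $s_i$ was the only member of $S$ equivalent to $s_{i-1}a_i$. Once $e$ is in $E$, there is none. ∎

**Theorem 1.** *Algorithm 1 halts in polynomial time, after at most $N$ equivalence queries and $O(|\Sigma|N^3m)$ membership queries. Its output $(M,\{A_q\})$ recognizes $L$ and has the following properties.*

1. *$M$ is the automaton of $\sim_L$.*
2. *If $qv\sim_L q$, then $A_q$ accepts $v$ iff $v\in P_q$.*
3. *$A_q$ has no more states than the periodic progress DFA for $q$.*

*Proof.* By Lemmas 1 and 2 there are at most $N$ rounds, so the teacher eventually says "yes". Members of $S$ are shorter than $N$, because $S$ is prefix-closed. Each string $x\$y$ has length at most $Nm+1$. The table thus has $O(|\Sigma|N)$ rows and $O(N^2m)$ columns, all of length $O(Nm)$. This gives the bounds.

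For property 1, Proposition 2 shows that $M(u)=M(u')$ implies $u\sim_L u'$. In particular $u\sim_L M(u)$, since both words reach the state $M(u)$. Conversely, if $u\sim_L u'$ then $M(u)\sim_L M(u')$, and so $M(u)=M(u')$ by Lemma 1.

For property 2, the empty word is rejected by $A_q$ and is not in $P_q$. If $v$ is nonempty, then by property 1 the pair $(q,v)$ is its own normalized factorization, and the verdict on it is correct.

Property 3 is part of Lemma 1. ∎

**Reading Off the Recurrent and Syntactic Families.** No more queries are needed. Let $M_q$ be $M$ with $q$ as its initial and only accepting state. Define
$$B_q=\text{the minimization of }A_q\times M_q,\qquad C_q=B_q\times M_q.$$

**Theorem 2.** *The family $(M,\{B_q\})$ is the recurrent FDFA of $L$, and $(M,\{C_q\})$ is its syntactic FDFA. Both are therefore learned in polynomial time.*

*Proof.* By property 1, $M$ is the required leading automaton, and $M_q$ accepts $\{v\mid qv\sim_L q\}$. By property 2, $A_q\times M_q$ accepts $R_q$. So $B_q$ is the minimal DFA for $R_q$.

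The DFA $C_q$ also accepts $R_q$. Two words $x,y$ reach the same state of $C_q$ iff $x\approx^q_R y$ and $qx\sim_L qy$. By Proposition 1, this means $x\approx^q_S y$. ∎

**Reading Off the Periodic Family.** The periodic FDFA is naturally paired with exact acceptance. An *exact teacher* is defined like the teacher above, with exact verdicts in place of normalized ones.

**Theorem 3.** *(a) The periodic FDFA of $L$ can be computed from the output of Algorithm 1 with no further queries, in time $N^{O(N)}\cdot\mathrm{poly}(|\Sigma|)$.*

*(b) With an exact teacher, Algorithm 1 without the normalization in step 4 returns the periodic FDFA in polynomial time.*

*Proof.* (a) For $v\in\Sigma^*$, let $h_v:S\to S$ be the map $s\mapsto\delta(s,v)$. Since $h_v$ and $a$ determine $h_{va}$, these maps are the states of an automaton of size at most $N^N$.

The map $h_v$ also determines whether $v\in P_q$. Take the least $i\ge0$ and then the least $j\ge1$ with $h_v^i(q)=h_v^{i+j}(q)$, and call this state $p$. As $\mathcal H$ recognizes $L$, we have $v\in P_q$ iff $h_v^j(p\$)$ is accepting. For $v=\lambda$ both sides are false. Marking the maps accordingly gives a DFA for $P_q$, which we minimize.

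(b) The proofs of Lemmas 1 and 2 and of Theorem 1 still apply, with $(x,y)$ the counterexample itself. The final $A_q$ now accepts exactly $P_q$. By property 3, it is minimal. ∎

**The Cost of the Periodic Family.** Theorems 2 and 3(a) give the outputs asserted in [3, Theorems 3–5]. They also give the asserted time bound, except for the last step of the periodic case. The rest of this section justifies that exception and is not needed for the theorems above.

First, $L^\omega$ needs such a step too. Let $\Sigma=\{a,b\}$ and $L=a\Sigma^\omega$. In the periodic variant of $L^\omega$, the first progress DFA at $\lambda$ accepts all words containing $a$. The counterexamples $(b,a)$ and then $(a,b)$ add experiments only to the leading table, and they make the leading automaton canonical. No nonempty word loops on $\lambda$ any longer, so the teacher says "yes". Yet the progress DFA at $\lambda$ still accepts $ba\notin P_\lambda$.

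Second, the step is unlikely to be efficient. Call an FDFA *saturated* if its normalized verdict on $(u,v)$ depends only on $uv^\omega$, and *fully saturated* if its exact verdict does. We use three published results.

- A saturated FDFA recognizes a regular ω-language [2, Section 5].
- Saturation is decidable in polynomial time. When it fails, one can compute in polynomial time two pairs for the same ω-word with different normalized verdicts [4, Theorem 1 and Lemmas 3–4].
- Deciding full saturation is PSPACE-hard [4, Theorem 6].

Bohn et al. use their hardness construction to exclude, unless P = NP, polynomial-time learners whose hypotheses are fully saturated. The following variant allows unsaturated hypotheses.

**Proposition 3.** *Suppose that a learner with the normalized teacher always returns the periodic FDFA, runs in polynomial time, and presents only hypotheses of size polynomial in $N$ and $|\Sigma|$. Then P = PSPACE.*

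The size restriction keeps the learner from buying time by provoking long counterexamples. Algorithm 1 and the periodic variant of $L^\omega$ both satisfy it.

*Proof.* We decide in polynomial time whether a given FDFA $\mathcal F$ is fully saturated. If it is not saturated, we answer no. Otherwise it recognizes a regular ω-language $L$, and it is fully saturated iff all its exact verdicts are correct for $L$. In that case its leading automaton refines $\sim_L$ by Proposition 2, and its progress DFAs accept the sets $P_u$, except possibly on $\lambda$. So full saturation implies $N\le2|\mathcal F|$.

We simulate a teacher for $L$, answering membership queries with $\mathcal F$. If a hypothesis $\mathcal H$ is not saturated, one of the two witnessing pairs is a counterexample, and $\mathcal F$ tells us which.

If $\mathcal H$ is saturated, consider the product of the two leading automata. Every ultimately periodic word is represented by a pair whose period loops in this product, so it suffices to compare $\mathcal H$ and $\mathcal F$ on such pairs. For each reachable product state, we search for a nonempty loop on which the two progress DFAs disagree. This is a DFA emptiness test. Thus every equivalence query is answered in time polynomial in $|\mathcal F|$, $|\mathcal H|$ and $|\Sigma|$, and counterexamples have polynomial length.

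Now run the learner. Answer no if it exceeds the hypothesis size or the running time that would apply if $N\le2|\mathcal F|$. Both limits are polynomial in $|\mathcal F|$ and $|\Sigma|$. If it finishes, we have the periodic FDFA of $L$. A product construction then decides whether this family and $\mathcal F$ give the same exact verdicts. ∎

## 5 Conclusions

One table for $L_\$$ suffices to learn all three canonical FDFAs. The analysis consists of a size bound, one counterexample argument, and the fact that an accepted hypothesis has the canonical leading automaton. The syntactic and recurrent families follow in time polynomial in $N$, $|\Sigma|$ and $m$. The periodic family follows within that time under an exact teacher, and after an exponential query-free step under the normalized one.

The syntactic and recurrent variants of $L^\omega$ have one advantage that Algorithm 1 lacks: they are designed to keep their hypotheses small once the leading automaton is correct. Their stated worst-case bound is nevertheless in terms of $N$, as ours is. We do not settle the question from [3] of learning in time polynomial in the size of the returned family.

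## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
2. D. Angluin, U. Boker, and D. Fisman. Families of DFAs as acceptors of ω-regular languages. *Log. Methods Comput. Sci.*, 14(1), 2018.
3. D. Angluin and D. Fisman. Learning regular omega languages. In *ALT*, pages 125–139, 2014. Journal version: *Theor. Comput. Sci.*, 650:57–72, 2016. Our comments and numbering refer to the conference version.
4. L. Bohn, Y. Li, C. Löding, and S. Schewe. Saturation problems for families of automata. arXiv:2506.13197. We cite the revised version of the ICALP 2025 paper, which proves full saturation PSPACE-complete.
5. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, pages 1–11. Stanford University Press, 1962.
6. H. Calbrix, M. Nivat, and A. Podelski. Ultimately periodic words of rational ω-languages. In *MFPS*, LNCS 802, pages 554–566, 1993.
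7. A. Farzan, Y.-F. Chen, E. M. Clarke, Y.-K. Tsay, and B.-Y. Wang. Extending automated compositional verification to the full class of omega-regular languages. In *TACAS*, LNCS 4963, pages 2–17, 2008.
8. Y. Li, Y.-F. Chen, L. Zhang, and D. Liu. A novel learning algorithm for Büchi automata based on family of DFAs and classification trees. In *TACAS*, 2017. arXiv:1610.07380.
9. Y. Li, S. Schewe, and Q. Tang. A novel family of finite automata for recognizing and learning ω-regular languages. In *ATVA*, 2023. arXiv:2307.07490.
10. O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Inf. Comput.*, 118(2):316–326, 1995.
11. O. Maler and L. Staiger. On syntactic congruences for ω-languages. *Theor. Comput. Sci.*, 183(1):93–112, 1997.
12. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2):299–347, 1993.
13. H. Urbat and L. Schröder. Automata learning: an algebraic approach. In *LICS*, 2020. arXiv:1911.00874.
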